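# Age-Dependent Differential Privacy for Interacting Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-dependent differential privacy (DP) measures what a statistic of stale data reveals about a user's current state. For independent users, Zhang, Wei, Berry, and Huang proved that an $\epsilon_C$-DP output has risk at most $\ln(1+\Delta(t)(e^{\epsilon_C}-1))$ at age $t$, where $\Delta$ measures the memory of one user. We remove the independence assumption. Our guarantee depends on $\Delta$ and on two total influences $b$ and $c$, but not on the number of users, and it reduces to theirs when $b=c=0$. For geometric memory it equals the worst-case risk at every age and every budget. For arbitrary memory it is exact to first order in the budget and gives a sharp threshold: at small budgets, the worst-case risk vanishes with age if and only if $(b+c)\sum_k\Delta(k)<1$. Even below this threshold, a large budget can make the risk grow with age. We extend the guarantee to adaptive multi-query mechanisms, where it improves the earlier composition theorem already for independent users. Finally, we give a condition on the forward dynamics under which the risk of every mechanism decays geometrically.

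## I. Introduction

### A. Background

Real-time services publish statistics about people whose states keep changing. When only the current state is sensitive, an old statistic should be safer than a fresh one. Zhang, Wei, Berry, and Huang [1] formalized this as an age-dependent version of DP [2]. Their main theorem bounds the risk of an $\epsilon_C$-DP output of age $t$ by

$$\epsilon(t)=\ln\big(1+\Delta(t)(e^{\epsilon_C}-1)\big).\tag{1}$$

Here $\Delta(t)$ is the largest total variation distance between two rows of a user's $t$-step reversed transition matrix. Thus *aging* the data can replace some of the noise.

The theorem assumes that users evolve independently. However, drivers react to other drivers, patients infect their contacts, and traders imitate one another. A user's present state is then correlated with the past records of many users, all of which enter the statistic. Treating the $I$ users as one restores (1), but replaces $\epsilon_C$ by $I\epsilon_C$. This leads to our first question.

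**Question 1.** *What replaces (1) when users interact, and can it be independent of the number of users?*

As time passes, each user forgets its own past, but information also spreads among users. These effects compete.

**Question 2.** *When does aging still protect privacy?*

A platform also publishes repeatedly. The composition theorem of [1] credits only the forgetting that occurs between consecutive queries, and this can be zero when queries are frequent.

**Question 3.** *How do the guarantees compose when the whole function $\Delta$ is taken into account?*

### B. Contributions

- *Guarantee for interacting users.* Theorem 1 extends (1) to dependent users. For example, with memory $\Delta(k)=\rho^k$, influence $b$ across time slots, and no influence within a slot, the risk obeys
$$\epsilon(t+1)=\ln\big(1+\rho(e^{\epsilon(t)}-1)\big)+b\,(e^{\epsilon(t)}-1),\qquad \epsilon(0)=\epsilon_C.\tag{2}$$
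- *Tightness and threshold.* Theorem 2 gives a lower bound through a branching process. It matches Theorem 1 exactly for geometric memory, and to first order for any memory. Corollary 1 determines when aging works.
- *Guarantee from the forward dynamics.* Theorem 3 gives geometric decay for every budget, and also without noise. It requires neither reversibility nor knowledge of the stationary distribution.
- *Composition.* Theorem 4 covers adaptive queries under any fixed publishing and aging policies. For independent users it can give a finite peak risk where the recursions of [1] and [3] diverge.

Section II discusses related work, and Section III gives the model. Sections IV and V treat single and multiple queries. Section VI gives examples, and Section VII concludes.

## II. Related Work

### A. Privacy of Time-Varying Databases

**Independent users.** Cao et al. [3] computed the exact one-step growth of leakage for a given single-user Markov chain and iterated it over time. For one query and a given independent population, their calculation is already optimal, and we do not improve it. *Neither [1] nor [3] allows users to interact.*

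**Coupled sequences.** The closest follow-up is by Luo et al. [4], who study an aged Laplace mechanism on coupled sequences. Their closed-form bound for a sum over $k$ correlated users is $k\Delta_k\epsilon_C$, where $\Delta_k$ is a total variation distance for the whole group. A second bound requires the full joint law. At $k=1$ the closed form lies below the lower bound of our Theorem 2, so it needs further assumptions. *Our bounds hold for every DP mechanism and have no group-size factor.*

### B. Privacy under Correlation

Ghosh and Kleinberg [5] bounded the leakage of DP mechanisms on a static database under a multiplicative version of Dobrushin's condition [11]. They also exhibited phase transitions and showed that a noisy sum is extremal for positively affiliated bits. We use the same mechanism in our lower bound. Rezaei et al. [8] related the privacy of contagious attributes to giant components. Song et al. [6] and Bai et al. [7] obtain Pufferfish guarantees by paying the full budget for a set of nearby records, plus an additive term for the rest. *We instead determine how the risk depends on age, in terms of total variation influences that permit zero transition probabilities.*

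### C. Weakly Interacting Markov Chains

A bound on the $\infty$-Wasserstein distance between rows of a kernel controls its action on log-Lipschitz functions [6], [9]. In the Hamming metric, distinct rows are at distance at least one, so this gives no decay. Rebeschini and van Handel [10] proved dimension-free filter stability for local interactions and local observations. Theorem 3 shares their strategy of propagating weak dependence through time. *Here the observation may be any DP function of the entire database.*

Several of our tools are classical. Lemma 2 is a multiplicative form of the martingale method for dependent variables [12]. Lemma 3 follows the cavity idea of statistical physics, and Lemma 4 starts from Duhamel's expansion. The appendix uses the branching approximation of epidemics [13] and Birkhoff's contraction coefficient [14].

## III. Model and Preliminary

### A. Model

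*Users and databases.* User $i\in\{1,\dots,I\}$ has a finite state space $\mathcal X_i$. The databases $\{X_t\}_{t\ge0}$ form a stationary process on $\mathcal X=\prod_i\mathcal X_i$ with marginal $\pi>0$. Users may be dependent. The reversed kernels are
$$\hat P_t(x,z)=\Pr[X_0=z\mid X_t=x],\qquad \hat P=\hat P_1.$$

*Notation.* We write $\delta(\mu,\nu)$ for total variation distance and $\delta(Q)$ for the largest such distance between two rows of $Q$. For $h>0$, let $\operatorname{rat}(h)=\max h/\min h$. Two databases are *neighbors* if they differ in one user. A function $g>0$ is *$s$-regular* if $g(x)\le s\,g(x')$ for all neighbors $x,x'$.

### B. Differential Privacy

A mechanism $M$ is $\epsilon_C$-DP [2] if, for every event $\mathcal W$, the function $x\mapsto\Pr[M(x)\in\mathcal W]$ is identically zero or $e^{\epsilon_C}$-regular. Output spaces are standard Borel.

**Definition 1 (Age-Dependent DP [1]).** The *risk* of an output $O$ at time $t$ is the least $\epsilon\ge0$ such that
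$$\Pr[O\in\mathcal W\mid X_t=x]\le e^{\epsilon}\Pr[O\in\mathcal W\mid X_t=x']$$
for all events $\mathcal W$ and neighbors $x,x'$. A mechanism $M$ is *$(\epsilon,t)$-age-dependent DP* if $M(X_0)$ has risk at most $\epsilon$ at time $t$.

### C. A Motivating Example

A platform publishes a noisy count of infected users. Suppose that a user who is infected today was infected yesterday with probability $1/2$. Suppose also that today's infection points to an average of $1/4$ other infections yesterday. The expected trace of one infection then shrinks by a factor $3/4$ per day.

With $\epsilon_C=2$, ignoring the other users and applying (1) gives risks $1.43$ and $0.95$ at ages one and two. We will show that the worst-case risks are in fact $3.03$ and $7.31$. So the risk can increase with age even while the expected trace disappears.

## IV. Interacting Users: The Single-Query Case

### A. Definitions

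Let $K$ be a Markov kernel on $\mathcal X$. Order the users and factor $K$ by the chain rule:
$$K(x,z)=\prod_jK_j(z_j\mid x,z_{<j}).$$
Fix a reference distribution $\nu_i$ on each $\mathcal X_i$. For a variable $v\in\{x_i,z_i\}$, let $E_v$ average $v$ against $\nu_i$. The *influence* of $v$ on user $j$ is
$$\operatorname{Inf}_v(K_j)=2\max_{x,z_{<j}}\delta\big(K_j(\cdot\mid x,z_{<j}),\,E_vK_j(\cdot\mid x,z_{<j})\big).$$

By the triangle inequality, changing $v$ moves $K_j$ by at most $\operatorname{Inf}_v(K_j)$ in total variation. For binary $v$ and uniform $\nu_i$, the influence equals the largest such move. By convexity, averaging another variable does not increase it.

Let $\mathcal Q_i$ be the set of matrices $Q(u,u')=K_i(u'\mid(u,x_{-i}),z_{<i})$, as $x_{-i}$ and $z_{<i}$ vary. These describe user $i$ when the others are held fixed. A *profile* is a nonnegative, nonincreasing sequence $\Delta$ with $\Delta(0)=1$ and $\Delta(k+l)\le\Delta(k)\Delta(l)$.

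**Definition 2 (Type).** Let $\Delta$ be a profile. The kernel $K$ has *type $(\Delta,b,c)$* if the above choices can be made so that, for all $i$, all $k\ge1$, and all $Q_1,\dots,Q_k\in\mathcal Q_i$,
$$\delta(Q_1\cdots Q_k)\le\Delta(k),\qquad \sum_{j\ne i}\operatorname{Inf}_{x_i}(K_j)\le b,\qquad \sum_{j>i}\operatorname{Inf}_{z_i}(K_j)\le c.$$

Thus $\Delta$ is a user's own memory, $b$ is its total influence across slots, and $c$ is its total influence within a slot. Every kernel has a type, because $\delta(\cdot)$ is submultiplicative. For independent Markov users, $\hat P$ has type $(\Delta,0,0)$ with the $\Delta$ of (1).

For $s\ge1$, let $\Gamma_c(s)$ be the least solution $\gamma\ge1$ of
$$\gamma=s\,e^{c(\gamma-1)},$$
or $\infty$ if there is none. Then $\Gamma_0(s)=s$. For $c<1$, the function $\Gamma_c$ is smooth near $s=1$, and $\Gamma_c(1)=1$.

Given budgets $\epsilon_0,\epsilon_1,\ldots\ge0$, set $\gamma_{-1}=1$ and define, for $k\ge0$,
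$$r_k=1+\sum_{l=0}^{k-1}\Delta(k-l)(\gamma_l-r_l),\qquad s_k=r_k\,e^{\epsilon_k+b(\gamma_{k-1}-1)},\qquad \gamma_k=\Gamma_c(s_k).\tag{3}$$
If some $\gamma_k$ is infinite, all later terms are taken to be infinite. The budget $\epsilon_k$ is the one spent on $X_k$, so a single query has budgets $(\epsilon_C,0,0,\dots)$.

### B. Properties

#### 1) Mechanism-dependent guarantee

**Theorem 1 (Guarantee for Interacting Users).** *Let $M$ be $\epsilon_C$-DP.*

*(a) If $\{X_t\}$ is Markov and $\hat P$ has type $(\Delta,b,c)$, then $M$ is $(\ln s_t,t)$-age-dependent DP for every $t$, where $s_t$ is given by (3) with budgets $(\epsilon_C,0,0,\dots)$.*

*(b) If $\{X_t\}$ is any stationary process and $\hat P_t$ has type $(\Delta',b',c')$ with $\gamma=\Gamma_{c'}(e^{\epsilon_C})<\infty$, then $M$ is $(\epsilon(t),t)$-age-dependent DP with*
$$\epsilon(t)=\ln\big(1+\Delta'(1)(\gamma-1)\big)+b'(\gamma-1).$$

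For independent users, Markov or not, we may take $b'=c'=0$ and $\Delta'(1)=\Delta(t)$. Part (b) is then exactly (1).

For geometric memory $\Delta(k)=\rho^k$, (3) gives $r_k=1+\rho(\gamma_{k-1}-1)$. Hence $s_0=e^{\epsilon_0}$ and
$$s_k=e^{\epsilon_k}\Phi(s_{k-1}),\qquad \Phi(s)=\big(1+\rho(\Gamma_c(s)-1)\big)\,e^{b(\Gamma_c(s)-1)}.\tag{4}$$
For one query and $c=0$, this is (2).

#### 2) Tightness

Fix a type and budgets. Let $\mathcal E_t$ be the supremum of the risk at time $t$ of $(M_0(X_0),\dots,M_t(X_t))$. The supremum is over all finite populations, all stationary Markov chains whose $\hat P$ has this type, and all independently randomized $\epsilon_k$-DP mechanisms $M_k$.

Consider the following branching process, in which all random choices are independent.

- One individual is born at step $0$.
- An individual born at step $l$ is still alive at step $l+k$ with probability $\Delta(k)$.
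- An individual alive at step $k$ has $\mathrm{Poisson}(b)$ children born at step $k+1$. If $k\ge1$, it also has $\mathrm{Poisson}(c)$ children born at step $k$.

Let $Z_k$ be the number of individuals alive at step $k$.

**Theorem 2 (Tightness).** *For every type with $c<1$ and all budgets,*
$$\ln\mathbb E\exp\Big(\sum_{k=0}^t\epsilon_{t-k}Z_k\Big)\le\mathcal E_t\le\ln s_t.\tag{5}$$
*If $\Delta(k)=\rho^k$ with $0<\rho\le1$, both inequalities are equalities. For any profile and fixed $t$, all three quantities equal $\sum_k\epsilon_{t-k}\mathbb EZ_k+O(\max_k\epsilon_k^2)$ as the budgets tend to zero.*

The proof is in Appendix A. The lower bound uses only the Laplace mechanism on a count. The two bounds together answer Question 2.

**Corollary 1 (Threshold for Aging).** *Let $c<1$ and $\Delta\not\equiv1$, and put $R=(b+c)\sum_{k\ge0}\Delta(k)$.*

*(a) If $R<1$, there are $\bar\epsilon>0$, $C<\infty$, and $\theta<1$, depending only on the type, such that $\mathcal E_t\le C\sum_{k\le t}\theta^{t-k}\epsilon_k$ for all $t$ whenever every $\epsilon_k\le\bar\epsilon$.*

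*(b) If $R\ge1$, then $\mathcal E_t\ge\sum_{k\le t}\epsilon_k$ for all $t$ and all budgets.*

The proof is in Appendix B. For a single query with a small budget, the worst-case risk therefore either decays geometrically or never falls below $\epsilon_C$.

#### 3) Guarantee from the forward dynamics

Like (1), Theorem 1 is stated for the reversed kernel. This kernel involves $\pi$, which can be hard to compute for interacting users. The next result uses only the forward kernel $P(z,x)=\Pr[X_1=x\mid X_0=z]$.

For a positive function $F$ and two of its variables $u,v$, define
$$J_{uv}(F)=\frac14\max\ln\frac{F(u,v)F(u',v')}{F(u,v')F(u',v)}.$$
The maximum is over two values of each variable and a common value of the remaining variables. View $P>0$ as a function of $2I$ variables and write $J=J(P)$. Suppose that, for all $i$,
$$\tanh J_{z_ix_i}\le\tau<1,\qquad \sum_{j\ne i}J_{z_ix_j}\le\alpha,\qquad \sum_{j\ne i}J_{z_jx_i}\le\alpha,$$
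$$\sum_{j\ne i}J_{z_iz_j}\le\eta_1,\qquad \sum_{j\ne i}J_{x_ix_j}\le\eta_2.$$

**Theorem 3 (Forward and Mechanism-Independent Guarantees).** *Let $\{X_t\}$ be Markov with $P>0$ as above, and assume $2\alpha+\eta_1+\eta_2<(1-\tau)^2$. Put*
$$\sigma=\tau+\alpha,\qquad D=1+\tau^2-\eta_1-\eta_2,\qquad \lambda=\frac{2\sigma}{D+\sqrt{D^2-4\sigma^2}}<1.$$
*Then every $\epsilon_C$-DP mechanism is $(\lambda^t\epsilon_C,t)$-age-dependent DP. Moreover, every mechanism, private or not, has risk at most $4(\operatorname{artanh}\tau+\alpha)\lambda^{t-1}$ at age $t\ge1$.*

The proof is in Appendix C. The mechanism-independent guarantee of [1] assumes independent, reversible users. Theorem 3 replaces these assumptions by positivity and weak interaction.

### C. Proof of Theorem 1

We first make the other users ignore user $i$, at the price of some bounded weights. Conditioning on the other users then leaves a weighted chain for one user, which we control by a renewal inequality. We begin with the inequality underlying (1).

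**Lemma 1 ([1]).** *If $\operatorname{rat}(h)\le\gamma$, then $\mu(h)\le\big(1+\delta(\mu,\nu)(\gamma-1)\big)\nu(h)\le e^{\delta(\mu,\nu)(\gamma-1)}\nu(h)$.*

*Proof.* We have $\mu(h)-\nu(h)\le\delta(\mu,\nu)(\max h-\min h)$ and $\max h-\min h\le(\gamma-1)\nu(h)$. ∎

**Lemma 2.** *Let $p=\prod_{j=1}^mp_j(z_j\mid z_{<j})$ and $q=\prod_{j=1}^mq_j(z_j\mid z_{<j})$ satisfy $\sum_j\max_{z_{<j}}\delta(p_j,q_j)\le d$. Suppose that changing $z_k$ moves $q_j$ by at most $c_{kj}$ in total variation, where $\sum_{j>k}c_{kj}\le c$ for all $k$. If $g$ is $s$-regular and $\gamma=\Gamma_c(s)<\infty$, then*
$$|\ln p(g)-\ln q(g)|\le d(\gamma-1).$$

*Proof.* Put $G_m=g$ and $G_{j-1}(z_{<j})=\sum_vq_j(v\mid z_{<j})G_j(z_{<j},v)$, so that $G_0=q(g)$. We claim that changing $z_k$, for $k\le j$, changes $G_j$ by a factor of at most
$$s\exp\Big((\gamma-1)\sum_{l>j}c_{kl}\Big).$$
This factor is at most $se^{c(\gamma-1)}=\gamma$.

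The claim holds for $j=m$. Assume it for $j$, and change $z_k$, with $k<j$, in the sum defining $G_{j-1}$. The change inside $G_j$ costs the displayed factor. The claim with $k=j$ gives $\operatorname{rat}(G_j(z_{<j},\cdot))\le\gamma$, so by Lemma 1 the change inside $q_j$ costs at most $e^{c_{kj}(\gamma-1)}$. This proves the claim for $j-1$.

Let $d_j=\max\delta(p_j,q_j)$. By Lemma 1, $\sum_vp_j(v\mid z_{<j})G_j(z_{<j},v)$ is within a factor $e^{\pm d_j(\gamma-1)}$ of $G_{j-1}(z_{<j})$. Hence $|\ln p(G_j)-\ln p(G_{j-1})|\le d_j(\gamma-1)$. Sum over $j$. ∎

**Lemma 3 (Decoupling One User).** *Let $K$ have type $(\Delta,b,c)$, and fix $i$. There is a Markov kernel $V$ on $\mathcal X_{-i}=\prod_{j\ne i}\mathcal X_j$ with the following property. For every $s$-regular $g$ with $\gamma=\Gamma_c(s)<\infty$, there are positive functions $w,w'$ such that*
$$Kg(x)=w(x)\sum_zV(x_{-i},z_{-i})\,K_i(z_i\mid x,z_{<i})\,w'(x_{-i},z)\,g(z),\tag{6}$$
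*with $|\ln w|\le\frac b2(\gamma-1)$ and $|\ln w'|\le\frac c2(\gamma-1)$.*

*Proof.* For $j\ne i$, set $K'_j=E_{x_i}K_j$ and $V_j=E_{z_i}K'_j$. Note that $V_j=K'_j$ for $j<i$. Put $K'=K_i\prod_{j\ne i}K'_j$ and $V=\prod_{j\ne i}V_j$. No factor of $V$ involves $x_i$ or $z_i$, so $V$ is a kernel on $\mathcal X_{-i}$.

Let $w=Kg/K'g$. Lemma 2 with $q=K(x,\cdot)$, $p=K'(x,\cdot)$, and $d=b/2$ gives the bound on $w$.

Next fix $x_{-i}$ and $z_{\le i}$, and consider the distributions $q=\prod_{j>i}K'_j$ and $p=\prod_{j>i}V_j$ of $z_{>i}$. Let $w'=q(g)/p(g)$, which depends only on $x_{-i}$ and $z_{\le i}$. Averaging $x_i$ increases no influence, so Lemma 2 applies with $d=c/2$ and gives the bound on $w'$.

Summing over $z_{>i}$ first shows that the sum in (6) equals $K'g(x)$. ∎

**Lemma 4 (Renewal Inequality).** *Let $Q_1,Q_2,\ldots\in\mathcal Q_i$, and let $W_k>0$ be functions on $\mathcal X_i$ with $\operatorname{rat}(W_k)\le B_k$. Define*
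$$f_0=1,\qquad f_k=Q_k(W_{k-1}f_{k-1}),\qquad r_k=1+\sum_{l<k}\Delta(k-l)(B_l-1)r_l.$$
*Then $\operatorname{rat}(f_k)\le r_k$.*

*Proof.* Rescale so that $\min W_k=1$. Then $m_k=\min f_k$ is nondecreasing. Iterating $f_k=Q_kf_{k-1}+Q_k[(W_{k-1}-1)f_{k-1}]$ gives
$$f_k=1+\sum_{l<k}Q_k\cdots Q_{l+1}\big[(W_l-1)f_l\big].$$
By induction, the $l$-th bracket takes values in $[0,(B_l-1)r_lm_l]$. Therefore
$$\max f_k-m_k\le\sum_{l<k}\Delta(k-l)(B_l-1)r_lm_l\le(r_k-1)m_k.\qquad∎$$

We state the main estimate for general budgets, since Section V also needs it.

**Proposition 1.** *Let $K$ have type $(\Delta,b,c)$, and let $L_k$ be $e^{\epsilon_k}$-regular. Put $g_0=L_0$ and $g_k=L_k\cdot Kg_{k-1}$. Then $g_t$ is $s_t$-regular, with $s_t$ given by (3).*

*Proof.* We use induction on $t$. The case $t=0$ is immediate. Let $t\ge1$, and assume $s_t<\infty$, so that $\gamma_k<\infty$ for $k<t$.

Fix a user $i$. For $1\le k\le t$, apply Lemma 3 to the $s_{k-1}$-regular function $g_{k-1}$, obtaining $w_k$ and $w'_k$. Set $w_0=w'_{t+1}=1$. For a path $y=(y_0,\dots,y_t)$ in $\mathcal X_{-i}$, define
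$$Q_k^y(u,u')=K_i\big(u'\mid(u,y_k),(y_{k-1})_{<i}\big),$$
$$W_k^y(u)=L_k(u,y_k)\,w_k(u,y_k)\,w'_{k+1}\big(y_{k+1},(u,y_k)\big).$$
Let $f^y_k$ be the corresponding functions of Lemma 4. Applying (6) $t$ times gives
$$g_t(u,y_t)=\sum_{y_0,\dots,y_{t-1}}\Big(\prod_{k=1}^tV(y_k,y_{k-1})\Big)W_t^y(u)f_t^y(u).\tag{7}$$

For $k<t$, Lemma 3 and (3) give
$$\operatorname{rat}(W_k^y)\le e^{\epsilon_k+b(\gamma_{k-1}-1)+c(\gamma_k-1)}=\gamma_k/r_k.$$
Similarly, $\operatorname{rat}(W_t^y)\le s_t/r_t$. With $B_k=\gamma_k/r_k$, the sequence in Lemma 4 is the sequence $r_k$ of (3). Hence $\operatorname{rat}(W_t^yf_t^y)\le s_t$ for every path.

The coefficients in (7) do not depend on $u$, so $\operatorname{rat}(g_t(\cdot,y_t))\le s_t$. Since $i$ and $y_t$ were arbitrary, $g_t$ is $s_t$-regular. ∎

To prove Theorem 1, fix an event $\mathcal W$ and put $L_0(z)=\Pr[M(z)\in\mathcal W]$. We may assume $L_0>0$. Then
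$$\Pr[M(X_0)\in\mathcal W\mid X_t=x]=\hat P_tL_0(x).$$
For (a), use $\hat P_t=\hat P^t$ and Proposition 1 with $L_k=1$ for $k\ge1$. For (b), use one step of Proposition 1 with $K=\hat P_t$. ∎

### D. Summary

For independent users, (1) is the log moment generating function of a Bernoulli variable, which records whether a user's state survives for $t$ steps. With interaction, a branching population takes the place of that variable. Its mean governs small budgets, and its tail governs large ones.

## V. Interacting Users: Sequential Composition

### A. The General Guarantee

As in [1], fix publishing times $S_1<S_2<\cdots$ and ages $0\le A_n\le S_n$. The $n$-th output is $M_n(X_{S_n-A_n})$, published at time $S_n$. We allow $M_n$ to depend on earlier outputs, provided it is $\epsilon_{C,n}$-DP for each value of those outputs. Given $t$, the budget spent on $X_k$ is
$$\epsilon_k=\sum_{n:\ S_n\le t,\ S_n-A_n=k}\epsilon_{C,n}.$$

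**Theorem 4 (Composition).** *Let $\{X_t\}$ be Markov, with $\hat P$ of type $(\Delta,b,c)$. The outputs published by time $t$ have joint risk at most $\ln s_t$ at time $t$. Under the hypotheses of Theorem 3, their risk is also at most $\sum_{k\le t}\lambda^{t-k}\epsilon_k$.*

*Proof.* Fix a database $x^\circ$, and take as reference measure the law of the transcript when every input is $x^\circ$. Given the trajectory, a transcript $o$ has density
$$\prod_np_n(o_{\le n};X_{S_n-A_n}),$$
where $p_n$ is the density of $M_n$, given $o_{<n}$, relative to its law on input $x^\circ$. Since $\mathcal X$ is finite, DP makes each $p_n(o_{\le n};\cdot)$ positive and $e^{\epsilon_{C,n}}$-regular for almost every $o$.

Collect the factors with input $X_k$ into $L_k$. By the Markov property, the density of $o$ given $X_t=x$ is the function $g_t(x)$ of Proposition 1 with $K=\hat P$. Integrating $g_t(x)\le s_tg_t(x')$ over an event proves the first claim. The second follows in the same way from Proposition 2 in Appendix C. ∎

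By Theorem 2, the first bound is optimal for geometric memory at every sequence of budgets.

### B. Peak Risk for Independent Users

When $b=c=0$, (3) becomes
$$r_k=1+\sum_{l<k}\Delta(k-l)(e^{\epsilon_l}-1)r_l,\qquad s_t=1+\sum_{l\le t}\Delta(t-l)(e^{\epsilon_l}-1)r_l.\tag{8}$$

Consider policies with $S_{n-1}\le S_n-A_n<S_n$. Unrolling the composition theorem of [1] gives (8) with one change: each $\Delta(k-l)$ is replaced by the product of $\Delta$ over the gaps into which the input times divide $[l,k]$. By submultiplicativity, (8) is never larger.

**Corollary 2 (Peak Risk).** *Let the users be independent Markov chains, with $S_{n+1}-S_n=\bar S$, $A_n=A$, and $\epsilon_{C,n}=\epsilon_C$. If*
$$\psi=(e^{\epsilon_C}-1)\sum_{k\ge1}\Delta(k\bar S)<1,$$
*then the risk at every time is at most*
$$\ln\Big(1+\frac{e^{\epsilon_C}-1}{1-\psi}\sum_{k\ge0}\Delta(A+k\bar S)\Big).$$

*Proof.* Induction in (8) gives $r_l\le1/(1-\psi)$ at every input time $l$. The published inputs have ages at least $A,A+\bar S,A+2\bar S,\dots$. Substitute these bounds into the formula for $s_t$. ∎

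## VI. Examples

### A. Contagion

The example of Section III-C corresponds to $\rho=1/2$, $b=1/4$, and $c=0$. The map $\Phi$ in (4) is strictly convex, with $\Phi(1)=1$ and $\Phi'(1)=3/4$. It has one further fixed point $s^*>1$, with $\ln s^*\approx0.86$.

By Theorem 2, the worst-case risk of a single query tends to zero if $\epsilon_C<\ln s^*$, and to infinity if $\epsilon_C>\ln s^*$. The restriction to small budgets in Corollary 1(a) is therefore necessary. For this type, aging helps only after a minimum amount of noise has been added.

### B. Frequent Location Updates

Let independent users perform lazy random walks on a cycle of at least six locations, with one query per slot. Two rows of the transition matrix have disjoint supports, so $\Delta(1)=1$. The recursions of [1] and [3] then grow linearly in time for every $\epsilon_C>0$.

Since $\Delta$ is summable, Corollary 2 bounds the risk at all times by $\epsilon_C\sum_{k\ge A}\Delta(k)+O(\epsilon_C^2)$ for small $\epsilon_C$.

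### C. Imitation on a Directed Network

Let the states be $\pm1$, and let
$$P(z,x)=\prod_j\frac{e^{x_jh_j(z)}}{2\cosh h_j(z)},\qquad h_j(z)=h_j^0+\beta z_j+\sum_{i\ne j}a_{ij}z_i.$$
Assume that $\beta\ge0$ and that the row and column sums of $(|a_{ij}|)$ are at most $\alpha$. The chain need not be reversible.

Here $\tau=\tanh\beta$, $J_{z_ix_j}=|a_{ij}|$ for $i\ne j$, and $\eta_2=0$. The bounds $0\le(\ln\cosh)''\le1$ and $\tanh(h+\beta)-\tanh(h-\beta)\le2\tau$ give
$$J_{z_iz_k}\le\tau(|a_{ik}|+|a_{ki}|)+\sum_{j\ne i,k}|a_{ij}a_{kj}|.$$
So we may take $\eta_1=2\tau\alpha+\alpha^2$. For $\tau=0.5$ and $\alpha=0.05$, Theorem 3 bounds the risk at age $t\ge1$ by
$$\min\{0.66^t\epsilon_C,\ 2.4\cdot0.66^{t-1}\}$$
on every such network, whatever its size.

## VII. Conclusion

We extended the age-dependent guarantee of [1] to interacting users, found the exact worst-case risk for geometric memory, and located the threshold at which aging stops working. The same argument gives a stronger composition theorem.

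Our tightness results concern the worst chain of a given type, and a particular chain may leak less. For non-geometric profiles, the exact worst case beyond first order remains open. The condition in Theorem 3 is sufficient, and we do not claim that it is necessary.

## Appendix

### A. Proof of Theorem 2

The upper bound in (5) follows from Theorem 4.

*Construction.* Fix $t$, and let $m=\max\{k\le t:\Delta(k)>0\}$. Each user has an idle state $*$ and active states $0,\dots,m$. Let $Q^\circ$ fix $*$ and move $a<m$ to $a+1$ with probability $\Delta(a+1)/\Delta(a)$. All remaining mass goes to $*$. By submultiplicativity, every row of $(Q^\circ)^k$ gives $*$ mass at least $1-\Delta(k)$. Hence $\delta((Q^\circ)^k)\le\Delta(k)$.

Take $n'$ layers of $n$ users each, ordered layer by layer. Let $N_l(x)$ count the active users in layer $l$, with $N_0=0$, and put $N=\sum_lN_l$. For user $j$ in layer $l$ and $0<\xi<1$, set
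$$p_j=\min\Big\{1,\frac{bN_{l-1}(x)+cN_{l-1}(z)}n\Big\},$$
$$K_j(\cdot\mid x,z_{<j})=(1-\xi)\big[(1-p_j)Q^\circ(x_j,\cdot)+p_j\mathbf 1_{\{0\}}\big]+\xi\,\mathrm{Unif}.$$
The kernel $K$ is positive, so it has a positive stationary distribution. Let $\{X_t\}$ be the time reversal of the stationary $K$-chain. Then $\hat P=K$.

*Type.* On signed measures of total mass zero, each $Q\in\mathcal Q_j$ acts as $Q^\circ$ times a scalar in $[0,1]$. This gives the memory bound. Take $\nu_i$ uniform on $\{*,0\}$. Among the other users, user $i$ affects only the $n$ users of the next layer, and only through whether it is active. The influences of $x_i$ and $z_i$ on each of them are at most $b/n$ and $c/n$. So $K$ has type $(\Delta,b,c)$.

*Risk.* For each $k$ with $\epsilon_k>0$, publish $N(X_k)+\mathrm{Laplace}(1/\epsilon_k)$. Consider the event that every output is at least $I=nn'$. Given $X_t=x$, its probability is a constant independent of $x$ times
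$$\mathbb E_x\exp\Big(\sum_{k=0}^t\epsilon_{t-k}N(Y_k)\Big),\tag{9}$$
where $Y$ is the $K$-chain started at $x$.

Let $x'$ be the all-idle database, and let $x$ differ from it by one first-layer user in state $0$. The expression (9) is continuous in $\xi$, and at $\xi=0$ it equals one for $x'$. Hence $e^{\mathcal E_t}$ is at least (9) for $x$ at $\xi=0$.

Now let $n\to\infty$, revealing the steps in order and the layers in order within each step. Given the counts revealed so far, the number of idle users of layer $l$ activated at step $k$ is binomial. It converges to a Poisson variable of mean $bN_{l-1}(Y_{k-1})+cN_{l-1}(Y_k)$. The probability that an already active user is reset to $0$ tends to zero.

By induction over these finitely many stages, $(N(Y_k))_{k\le t}$ converges in law to the population counts of the first $n'$ generations of the branching process. Fatou's lemma, followed by monotone convergence as $n'\to\infty$, proves the lower bound.

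*Geometric memory.* Lifetimes are now memoryless, so $Z$ is a Galton–Watson process. An individual alive at one step yields $\mathrm{Bernoulli}(\rho)+\mathrm{Poisson}(b)$ individuals at the next step. Each of these starts a $\mathrm{Poisson}(c)$ tree within that step.

At $s\ge1$, the generating function $y_j$ of the size of the first $j$ generations of such a tree satisfies $y_0=1$ and $y_{j+1}=se^{c(y_j-1)}$. It increases to $\Gamma_c(s)$. So the offspring generating function of $Z$ is $\Phi$. Conditioning on $Z_1$ shows that the expectation in (5) obeys (4), and hence equals $s_t$.

*First order.* The means $u_k=\mathbb EZ_k$ are finite because $c<1$. Counting individuals by birth step gives
$$u_k=\Delta(k)+\sum_{l=1}^k\Delta(k-l)(bu_{l-1}+cu_l).\tag{10}$$
Write $\tilde u(\zeta)=\sum_ku_k\zeta^k$, and similarly for other sequences. Then
$$\tilde u=\frac{(1-c)\tilde\Delta}{1-(b\zeta+c)\tilde\Delta}.$$

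With $a_k=\gamma_k-1$, (3) gives
$$a_k=\sum_{l\le k}\Delta(k-l)(\gamma_l-r_l),\qquad \ln\frac{\gamma_l}{r_l}=\epsilon_l+ba_{l-1}+ca_l,\tag{11}$$
and $\ln s_k=\ln\gamma_k-ca_k$. All these quantities are smooth near zero budgets. To first order, (11) gives $\tilde a=\tilde\Delta\tilde\epsilon/(1-(b\zeta+c)\tilde\Delta)$, and $\ln s_k=(1-c)a_k$. Thus
$$\ln s_t=\sum_k\epsilon_{t-k}u_k+O(\max_k\epsilon_k^2).$$
By Jensen's inequality, the left side of (5) is at least $\sum_k\epsilon_{t-k}u_k$. ∎

### B. Proof of Corollary 1

A profile other than the constant one decays geometrically, so $\chi=\sum_k\Delta(k)<\infty$.

*(a)* Choose $\kappa>1$ and $0<\theta<1$ such that $\tilde\Delta(1/\theta)<\infty$ and $\kappa(b/\theta+c)\tilde\Delta(1/\theta)<1$. Define $v_k\ge0$ by
$$\tilde v=\frac{\kappa\tilde\Delta}{1-\kappa(b\zeta+c)\tilde\Delta},$$
and put $C=\tilde v(1/\theta)\ge1$. Then $v_k\le C\theta^k$ and $\sum_kv_k\le C$. The sequence $\bar a_k=\sum_{l\le k}v_{k-l}\epsilon_l$, with $\bar a_{-1}=0$, satisfies
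$$\bar a_k=\kappa\sum_{l\le k}\Delta(k-l)(\epsilon_l+b\bar a_{l-1}+c\bar a_l).\tag{12}$$

Since $\Delta$ is nonincreasing, $r_k\le\gamma_{k-1}$, and so $s_k\le(1+a_{k-1})e^{\epsilon_k+ba_{k-1}}$. By continuity of $\Gamma_c$ at $1$, there is $d>0$ such that $\epsilon_k,a_{k-1}\le d$ implies $\gamma_k\le\kappa$. Take $\bar\epsilon=d/C$, so that every $\epsilon_k$ and $\bar a_k$ is at most $d$.

Assume $a_l\le\bar a_l$ for $l<k$. Then $\gamma_l\le\kappa$ for $l\le k$, and
$$\gamma_l-r_l\le\gamma_l\ln(\gamma_l/r_l)\le\kappa(\epsilon_l+ba_{l-1}+ca_l).$$
Comparing (11) with (12) gives $a_k-\bar a_k\le\kappa c(a_k-\bar a_k)$. Since $\kappa c<1$, we obtain $a_k\le\bar a_k$. Finally,
$$\mathcal E_t\le\ln s_t\le a_t\le C\sum_{k\le t}\theta^{t-k}\epsilon_k.$$

*(b)* By (5) and Jensen's inequality, it suffices to show that $u_k\ge1$ for all $k$. We have $u_0=1$. Submultiplicativity gives $\sum_{j\ge k}\Delta(j)\le\Delta(k)\chi$. If $u_l\ge1$ for $l<k$, then (10) gives
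$$(1-c)u_k\ge\Delta(k)+(b+c)\sum_{j<k}\Delta(j)-c\ge\Delta(k)+R(1-\Delta(k))-c\ge1-c.\qquad∎$$

### C. Proof of Theorem 3

We sum out the past states one user at a time. For $G>0$, let $\ell_v(G)$ be the largest change in $\ln G$ caused by changing only the variable $v$.

**Lemma 5 (Summing Out a Variable).** *Let $F,G>0$, and put $F'=\sum_wF$ and $G'=\sum_wFG/F'$. For distinct variables $u,v,w$,*
$$\ell_v(G')\le\ell_v(G)+\ell_w(G)\tanh J_{wv}(F),$$
$$J_{uv}(F')\le J_{uv}(F)+J_{uw}(F)\tanh J_{wv}(F).$$

*Proof.* We first recall that $\operatorname{rat}(p/q)\le e^{4J}$ implies $\delta(p,q)\le\tanh J$. For $J>0$, put $k=e^{2J}$. Then $p/q$ lies in an interval $[a,ak^2]$ containing $1$. Bounding $(x-1)_+$ by its chord on this interval gives
$$\delta(p,q)\le\frac{k^2+1-ak^2-1/a}{k^2-1}\le\frac{k-1}{k+1}=\tanh J.$$

Fix two values $v,v'$ and all variables other than $v,w$. Put $p\propto F(v,\cdot)$, $q\propto F(v',\cdot)$, and $h=G(v',\cdot)$. Then
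$$\frac{G'(v)}{G'(v')}\le e^{\ell_v(G)}\frac{p(h)}{q(h)}.$$
With $p_\theta\propto ph^\theta$ and $q_\theta\propto qh^\theta$,
$$\ln\frac{p(h)}{q(h)}=\int_0^1\big(p_\theta(\ln h)-q_\theta(\ln h)\big)\,d\theta\le\ell_w(G)\tanh J_{wv}(F),$$
because $\operatorname{rat}(p_\theta/q_\theta)\le e^{4J_{wv}(F)}$. This proves the first inequality.

For the second, fix two values $u,u'$, and apply the first inequality to the pair $F|_{u'}$ and $G=F|_u/F|_{u'}$. ∎

**Proposition 2.** *Under the hypotheses of Theorem 3, if $g$ is $e^\epsilon$-regular, then $\hat Pg$ is $e^{\lambda\epsilon}$-regular.*

*Proof.* The hypothesis says that $D>2\sigma$. Let $y$ be the larger root of $y^2-Dy+\sigma^2=0$. Then $y>\sigma$ and $\lambda=\sigma/y$. The polynomial is nonnegative at $1$, and $D/2\le1$, so $y\le1$. Put
$$m=1-\eta_1-y=\eta_2+\sigma^2/y-\tau^2\ge0.$$
Call a positive distribution $\mu$ on $\mathcal X$ *good* if $\sum_{j\ne i}J_{z_iz_j}(\mu)\le m$ for all $i$.

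Let $\mu$ be good, and put $F(z,x)=\mu(z)P(z,x)$ and $G(z,x)=g(z)$. Form a weighted graph without loops on the $2I$ variables and one extra vertex $o$. Its weights are
$$\omega_{ov}=\ell_v(G),\qquad \omega_{z_ix_i}=\tanh J_{z_ix_i}(F),\qquad \omega_{uv}=J_{uv}(F)\ \text{ for all other pairs}.$$

Summing out $w=z_j$ as in Lemma 5 produces weights that satisfy
$$\omega'_{uv}\le\omega_{uv}+\omega_{uw}\omega_{wv}.\tag{13}$$
For $u=o$, this is the first inequality of the lemma, since $\tanh J_{wv}\le\omega_{wv}$. For two variables, name them so that $u\ne x_j$. Then $J_{uw}=\omega_{uw}$, and the second inequality applies. If the pair is $\{z_i,x_i\}$, we also use $\tanh(J+d)\le\tanh J+d$ for $d\ge0$.

By induction from (13), after a set of variables has been summed out, the weight of $uv$ is at most the total original weight of the walks from $u$ to $v$ whose interior vertices lie in that set. Here a walk weighs the product of its edge weights. The product term in (13) accounts for the walks that visit $w$ exactly once.

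Now sum out every $z_j$. This turns $F$ into $\mu P$ and $G$ into $G^*=((g\mu)P)/(\mu P)$.

Let $H$ be the matrix of original weights among the $z_j$. It is symmetric. Since $J$ is subadditive under products, its row sums are at most $m+\eta_1=1-y$. Thus $U=\sum_{n\ge0}H^n$ has row and column sums at most $1/y$. Let $T_{ii}=\tau$ and $T_{ij}=J_{z_ix_j}(P)$ for $i\ne j$. The row and column sums of $T$ are at most $\sigma$. The walk bound gives
$$J_{x_ix_k}(\mu P)\le J_{x_ix_k}(P)+(T^\top UT)_{ik},\qquad \ell_{x_i}(G^*)\le\epsilon\,(\mathbf 1^\top UT)_i\le\lambda\epsilon.\tag{14}$$

Each row of $T^\top UT$ sums to at most $\sigma^2/y$, and its diagonal entry is at least $\tau^2$. Therefore
$$\sum_{k\ne i}J_{x_ix_k}(\mu P)\le\eta_2+\sigma^2/y-\tau^2=m,$$
so $\mu P$ is good.

The uniform distribution is good, and its iterates under $P>0$ converge to $\pi>0$. By continuity, $\pi$ is good. For $\mu=\pi$ we have $G^*=\hat Pg$, and (14) proves the proposition. ∎

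Iterating Proposition 2 with $g(z)=\Pr[M(z)\in\mathcal W]$ proves the first claim of Theorem 3.

For the second claim, let $g\ge0$ be any function that is not identically zero, and let $x,x'$ differ in user $i$. The ratio $\hat Pg(x)/\hat Pg(x')$ is a ratio of two weighted averages of $h(z)=P(z,x)/P(z,x')$. The weights are proportional to $g(z)\pi(z)P(z,x')$ and $\pi(z)P(z,x')$, respectively. Hence
$$\ln\frac{\hat Pg(x)}{\hat Pg(x')}\le\ln\operatorname{rat}(h)\le4\sum_jJ_{z_jx_i}(P)\le4(\operatorname{artanh}\tau+\alpha).$$
Apply Proposition 2 to the remaining $t-1$ steps. ∎
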